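# A short proof of the exact almost sure rates of recursive kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Amiri's (2010) laws of the iterated logarithm for families of recursive kernel density and regression estimators. The lower bound comes from a one-line inequality for the hyperbolic cosine. No invariance principle, normal approximation or known law of the iterated logarithm is used. Two of the original hypotheses are removed.

**Key words:** Recursive kernel estimators, Density function, Regression function, Law of the iterated logarithm.

**Index**

1. Introduction
2. Density estimation
3. Regression estimation
4. Proofs
5. Example
6. Appendix

## 1. Introduction

This paper concerns pointwise estimation of a density and of a regression function from independent and identically distributed (i.i.d.) observations. A recursive kernel estimator gives each observation its own bandwidth, so it can be updated without returning to past data. Such estimators go back to Wolverton and Wagner (1969).

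Exact almost sure rates for the density were obtained by Deheuvels (1974) and Wegman and Davies (1979). Roussas (1992) also treated regression, and Mokkadem, Pelletier and Slaoui (2009) found the limit set for a large class of density estimators. Amiri (2010) gave exact upper limits, in any dimension, for two families indexed by $\ell\in[0,1]$. Later work covers functional covariates (Amiri, Crambes and Thiam, 2014) and time series (Huang, Chen and Wu, 2014).

Amiri's proof rests on the invariance principle of Jain, Jogdeo and Stout (1975), the law of the iterated logarithm (LIL) for Brownian motion, and the bias and variance expansions of Amiri (2009). One can instead quote the LIL of Kolmogorov (1929), but the difficulty then lies in his lower exponential inequality. A third route uses a normal approximation with a rate (Petrov, 1966; Pinsky, 1969).

None of these tools is needed. Under Amiri's bandwidth assumption, the Laplace transform of the standardized sum is Gaussian up to a factor $1+o(1)$ on the relevant range. The lower tail bound then follows by taking expectations in

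$$\mathbf 1_{\{|u|<2\}}\ \ge\ e^{t(u-2)}(2-\cosh u),\qquad t\ge0,\ u\in\mathbb R. \tag{1.1}$$

This inequality holds because its right side is at most $1$ for $|u|<2$ and negative otherwise. One family of subsequences, with one parameter, gives both halves of the LIL, and one proposition covers both estimators. Beyond integration theory, we use only Doob's maximal inequality and the Borel–Cantelli lemmas.

Several ingredients are borrowed. The blocking scheme is the classical one of Khintchine and Kolmogorov, and subsequences of type $\exp(k^\gamma)$ and index-dependent truncation are standard. The linearization of the regression estimator follows Bosq and Blanke (2007) and Amiri (2010). Lower bounds built from three exponentials appear in Shafer and Vovk (2001, Section 5.3), Miyabe and Takemura (2013, Lemma 2.11) and Zhang and Zhou (2020, Lemma 1). Inequality (1.1) is a version of that idea with exponents $t-1,t,t+1$, which leaves no auxiliary constants to choose.

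Sections 2 and 3 state the results, Section 4 proves them, and Section 5 evaluates the constants. The LIL used in Section 4 is proved in full in the Appendix.

## 2. Density estimation

### 2.1. Notation and assumptions

Let $X,X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with density $f$. For $\ell\in[0,1]$, put

$$f_n^\ell(x):=\frac{1}{\sum_{i=1}^n h_i^{d(1-\ell)}}\sum_{i=1}^n\frac1{h_i^{d\ell}}K\Big(\frac{x-X_i}{h_i}\Big).$$

The following assumptions are those of Amiri (2010).

**Assumption $\mathcal K$.**

- (i) $K$ is a bounded symmetric probability density on $\mathbb R^d$.
- (ii) $\|u\|^dK(u)\to0$ as $\|u\|\to\infty$.
- (iii) $\int\|u\|^2K(u)\,du<\infty$.

**Assumption $\mathcal H$.**

- (i) $h_n\downarrow0$ and $nh_n^{d+2}\to\infty$.
- (ii) $B_{n,p}:=n^{-1}\sum_{i=1}^n(h_i/h_n)^p\to\beta_p<\infty$ for every $p\le d+2$.

**Assumption $\mathcal P$.** $f$ belongs to $C_d^2(b)$, the class of $C^2$ functions on $\mathbb R^d$ with bounded second partial derivatives.

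Every $\beta_p$ with $|p|\le d+2$ is positive, since $B_{n,p}B_{n,-p}\ge1$ by the Cauchy–Schwarz inequality. Set

$$A_\ell:=\frac{\sqrt{2\beta_{d(1-2\ell)}}}{\beta_{d(1-\ell)}}\|K\|_2,\qquad D_\ell:=\frac{\beta_{d(1-\ell)+2}}{\beta_{d(1-\ell)}},$$

and, for $\psi\in C_d^2(b)$,

$$b_\psi(x):=\frac12\sum_{i,j=1}^d\frac{\partial^2\psi}{\partial x_i\partial x_j}(x)\int u_iu_jK(u)\,du.$$

We read $\ln\ln t$ as $1$ for $t\le e^e$. Bias and fluctuations are balanced by the bandwidth

$$h_n=c\Big(\frac{\ln\ln n}{n}\Big)^{\frac1{d+4}},\qquad c>0. \tag{2.1}$$

For this choice,

$$\rho_n:=\Big(\frac n{\ln\ln n}\Big)^{\frac2{d+4}}=c^{-d/2}\sqrt{\frac{nh_n^d}{\ln\ln n}}=c^2h_n^{-2}. \tag{2.2}$$

Recall that $x$ is a *Lebesgue point* of an integrable function $g$ if

$$\omega(s):=s^{-d}\int_{\|y\|\le s}|g(x-y)-g(x)|\,dy\longrightarrow0\quad\text{as }s\downarrow0. \tag{2.3}$$

This holds at every continuity point of $g$, and at almost every $x$.

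### 2.2. Main result

**Theorem 2.1.** *Assume $\mathcal K$ and $\mathcal H$.*

*(a) At every Lebesgue point $x$ of $f$, and for each choice of sign,*

$$\limsup_{n\to\infty}\ \pm\sqrt{\frac{nh_n^d}{\ln\ln n}}\,\big(f_n^\ell(x)-Ef_n^\ell(x)\big)=A_\ell\sqrt{f(x)}\quad\text{a.s.}$$

*(b) If $\mathcal P$ and (2.1) also hold, then for every $x$,*

$$\limsup_{n\to\infty}\ \pm\rho_n\big(f_n^\ell(x)-f(x)\big)=c^{-d/2}A_\ell\sqrt{f(x)}\pm c^2D_\ell\,b_f(x)\quad\text{a.s.}$$

The upper signs give Theorem 2.1 of Amiri (2010), without its additional bandwidth condition (2.4). Two points in the original statement need correction.

First, part (a) is stated there for all $x$ with $f(x)>0$. Some regularity at $x$ must be understood, because changing $f$ at that one point alters only the right side. Our condition covers all continuity points, hence every $x$ under $\mathcal P$.

Second, the constants must be read as above. The factor $f(x)$ belongs under the square root and the bias term outside it. By (2.2), the power of $c$ is $-d/2$, not $d/2$. Section 5 gives an independent check.

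## 3. Regression estimation

### 3.1. Notation and assumptions

Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R^{d'}$, where $X$ has density $f$. Let $m$ be a real Borel function with $Em^2(Y)<\infty$, and write

$$\varphi:=E(m(Y)\mid X=\cdot)\,f,\qquad q:=E(m^2(Y)\mid X=\cdot)\,f.$$

Where $f>0$, the regression function is $r:=\varphi/f$ and the conditional variance is $V:=q/f-r^2$. The estimator is

$$r_n^\ell(x):=\frac{\sum_{i=1}^n m(Y_i)\,h_i^{-d\ell}K\big((x-X_i)/h_i\big)}{\sum_{i=1}^n h_i^{-d\ell}K\big((x-X_i)/h_i\big)},$$

with $0/0:=0$.

**Assumption $\mathcal R$.**

- (i) $\varphi\in C_d^2(b)$.
- (ii) $q$ is continuous at $x$.
- (iii) $m(Y)$ has moments of all orders.

This is weaker than Amiri's assumption of the same name. That assumption also asks for a third moment of $K$, for $q(x)>0$, and for $E\exp(\lambda|m(Y)|^\theta)<\infty$ with some $\lambda,\theta>0$.

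### 3.2. Main result

**Theorem 3.1.** *Assume $\mathcal K$, $\mathcal H$, $\mathcal P$, $\mathcal R$ and (2.1). If $f(x)>0$, then almost surely*

$$\limsup_{n\to\infty}\ \pm\rho_n\big(r_n^\ell(x)-r(x)\big)=c^{-d/2}A_\ell\sqrt{\frac{V(x)}{f(x)}}\ \pm\ c^2D_\ell\,\frac{b_\varphi(x)-r(x)b_f(x)}{f(x)}.$$

The upper signs give Theorem 3.1 of Amiri (2010). The power of $c$ is corrected as before. The bias involves $\int u_iu_jK$ rather than $\int|u_iu_j|K$, in agreement with the Taylor expansion in the original proof. The case $V(x)=0$ is included.

## 4. Proofs

### 4.1. A common proposition

Let $(X_i,\xi_i)$ be i.i.d. copies of $(X,\xi)$, where $X$ has density $f$ and the real variable $\xi$ has moments of all orders. Put

$$\psi:=E(\xi\mid X=\cdot)\,f,\qquad g:=E(\xi^2\mid X=\cdot)\,f,$$

$$W_i:=\frac{\xi_i}{h_i^{d\ell}}K\Big(\frac{x-X_i}{h_i}\Big),\qquad \psi_n:=\frac{\sum_{i=1}^nW_i}{\sum_{i=1}^nh_i^{d(1-\ell)}}.$$

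**Proposition 4.1.** *Assume $\mathcal K$ and $\mathcal H$, and let $x$ be a Lebesgue point of $g$. Then*

$$\limsup_{n\to\infty}\ \pm\sqrt{\frac{nh_n^d}{\ln\ln n}}\,(\psi_n-E\psi_n)=A_\ell\sqrt{g(x)}\quad\text{a.s.} \tag{4.1}$$

*If moreover $\psi\in C_d^2(b)$ and (2.1) holds, then*

$$\limsup_{n\to\infty}\ \pm\rho_n\big(\psi_n-\psi(x)\big)=c^{-d/2}A_\ell\sqrt{g(x)}\pm c^2D_\ell\,b_\psi(x)\quad\text{a.s.} \tag{4.2}$$

**Proof.** Let $\delta:=1/(d+2)$, $\sigma^2:=g(x)\|K\|_2^2$ and

$$v_n:=\sum_{i=1}^nh_i^{d(1-2\ell)}\sim\beta_{d(1-2\ell)}\,nh_n^{d(1-2\ell)}.$$

For large $n$, $\mathcal H$(i) gives $n^{-\delta}\le h_n\le1$, so

$$n^{2\delta}\le nh_n^d\le nh_n^{d(1-2\ell)}\le n^2. \tag{4.3}$$

Hence $v_n\uparrow\infty$ and $\ln\ln v_n\sim\ln\ln n$. Also $v_n-v_{n-1}=O(v_n/n)$.

*Variance.* Let $U_h:=h^{-d/2}\xi K((x-X)/h)$, so that $EU_h^2=\int K^2(u)g(x-hu)\,du$. By $\mathcal K$(i) and (ii), there is a constant $C$ with

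$$K^2(u)\le\frac C{2d}\min(1,\|u\|^{-2d})=C\int_1^\infty\mathbf 1_{\{\|u\|\le s\}}\,s^{-2d-1}\,ds.$$

The function $\omega$ of (2.3) is bounded, because $g$ is integrable and $\omega(0+)=0$. By Fubini's theorem and dominated convergence,

$$|EU_h^2-\sigma^2|\le C\int_1^\infty\omega(hs)\,s^{-d-1}\,ds\longrightarrow0\quad\text{as }h\downarrow0.$$

In particular $(U_{h_i})$ is bounded in $L^2$, hence uniformly integrable. It tends to $0$ a.s. by $\mathcal K$(ii), so $EU_{h_i}\to0$. Therefore $\operatorname{Var}W_i=h_i^{d(1-2\ell)}(\sigma^2+o(1))$. By Lemma 6.1, the sum $S_n^*:=\sum_{i\le n}(W_i-EW_i)$ satisfies $\operatorname{Var}S_n^*/v_n\to\sigma^2$.

*Truncation.* Put

$$R_i:=W_i\mathbf 1_{\{|\xi_i|>i^{\delta/2}\}},\qquad Z_i:=W_i-R_i-E(W_i-R_i),\qquad S_n:=\sum_{i\le n}Z_i.$$

The indicator is at most $i^{-3}|\xi_i|^{6/\delta}$ and $h_i^{-d\ell}=O(i)$, so $\|R_i\|_{L^2}=O(i^{-2})$. Thus

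$$\sup_n|S_n^*-S_n|\le\sum_{i\ge1}|R_i-ER_i|\in L^2. \tag{4.4}$$

It follows that $\operatorname{Var}S_n/v_n\to\sigma^2$ too. For $i\le n$ we have $|Z_i|\le M_n:=2\|K\|_\infty n^{\delta/2}h_n^{-d\ell}$, and by (4.3),

$$M_n^2/v_n=O\big(n^\delta/(nh_n^d)\big)=O(n^{-\delta}).$$

So Theorem 6.2 applies to $(\pm Z_i)$. Together with (4.4), it gives

$$\limsup_{n\to\infty}\frac{\pm S_n^*}{\sqrt{2v_n\ln\ln n}}=\sigma\quad\text{a.s.}$$

This is (4.1), since $\psi_n-E\psi_n=S_n^*\big/\big(B_{n,d(1-\ell)}\,nh_n^{d(1-\ell)}\big)$.

*Bias.* Expand $\psi(x-hu)$ to second order in $h$. The linear term integrates to zero against the symmetric kernel $K$. Dominated convergence, justified by $\mathcal K$(iii) and the bound on the second derivatives, gives

$$\int K(u)\psi(x-hu)\,du=\psi(x)+h^2\big(b_\psi(x)+o(1)\big).$$

For large $i$ we have $h_i^{d(1-\ell)+2}\ge1/i$, so Lemma 6.1 yields

$$E\psi_n-\psi(x)=\frac{\sum_{i\le n}h_i^{d(1-\ell)+2}\big(b_\psi(x)+o(1)\big)}{\sum_{i\le n}h_i^{d(1-\ell)}}=h_n^2\big(D_\ell\,b_\psi(x)+o(1)\big).$$

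With (4.1) and (2.2), this proves (4.2). ∎

### 4.2. Proof of Theorem 2.1

Apply Proposition 4.1 with $\xi=1$, for which $\psi=g=f$ and $\psi_n=f_n^\ell(x)$. ∎

### 4.3. Proof of Theorem 3.1

Take $\xi=m(Y)-r(x)$. Then $\psi=\varphi-r(x)f$ lies in $C_d^2(b)$ and vanishes at $x$. The function $g=q-2r(x)\varphi+r(x)^2f$ is continuous at $x$, where it equals $f(x)V(x)$.

By Theorem 2.1(b), $f_n^\ell(x)\to f(x)>0$ a.s. Hence, almost surely for large $n$,

$$r_n^\ell(x)-r(x)=\psi_n/f_n^\ell(x),$$

and the result follows on dividing (4.2) by $f(x)$. ∎

## 5. Example

The bandwidth (2.1) is regularly varying with index $-1/(d+4)$. It satisfies $\mathcal H$ with $\beta_p=(d+4)/(d+4-p)$, so

$$A_\ell=\frac{(4+d\ell)\,\|K\|_2}{\sqrt{(d+4)(2+d\ell)}},\qquad D_\ell=\frac{4+d\ell}{2+d\ell}.$$

In this notation, the mean square error constant recalled in Theorem 5.1(a) of Amiri (2010) is

$$\big(c^2D_\ell\,b_f(x)\big)^2+\tfrac12\big(c^{-d/2}A_\ell\sqrt{f(x)}\big)^2.$$

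It is built from the same two terms as Theorem 2.1(b), which agrees with the corrections made in Section 2.2.

## 6. Appendix

**Lemma 6.1 (Toeplitz).** *If $w_i>0$, $\sum w_i=\infty$ and $y_i\to y$, then $\sum_{i\le n}w_iy_i\big/\sum_{i\le n}w_i\to y$.*

**Proof.** For each $\varepsilon>0$, only finitely many indices have $|y_i-y|>\varepsilon$, and their contribution tends to $0$. ∎

For $\sigma>0$, the next statement is a special case of Kolmogorov's theorem. His hypothesis has $\ln\ln v_n$ where ours has its cube. The cube costs nothing in Section 4, and it is what allows the use of (1.1).

**Theorem 6.2.** *Let $Z_i$ be independent centred random variables and $S_n=\sum_{i\le n}Z_i$. Let $0<v_n\uparrow\infty$ with $v_n/v_{n-1}\to1$. Suppose that, for some constants $\sigma\ge0$ and $M_n$,*

$$\frac{\operatorname{Var}S_n}{v_n}\to\sigma^2,\qquad\max_{i\le n}|Z_i|\le M_n,\qquad\frac{M_n^2(\ln\ln v_n)^3}{v_n}\to0.$$

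*Then $\limsup_n S_n/L_n=\sigma$ a.s., where $L_n:=\sqrt{2v_n\ln\ln v_n}$.*

**Proof.** By scaling, it suffices to show that the upper limit is at most $1$ when $\sigma\le1$, and at least $1$ when $\sigma=1$. (If $\sigma=0$, apply the first assertion to $(\pm NZ_i)$ for every integer $N$.)

*Laplace transform.* Let $U$ be centred with $|U|\le\varepsilon\le1$. Taylor's formula gives $Ee^U=1+(\frac12+O(\varepsilon))EU^2$. Since $EU^2\le\varepsilon$, also $\ln Ee^U=(\frac12+O(\varepsilon))EU^2$, with absolute constants. So if $T$ is a finite sum of independent centred variables, each bounded by $\eta$, then

$$\ln Ee^{\lambda T}=\Big(\frac{\lambda^2}2+O(|\lambda|^3\eta)\Big)\operatorname{Var}T\qquad\text{for }|\lambda|\eta\le1. \tag{6.1}$$

*Subsequences.* For $a>0$, put

$$n_k:=\min\{n:\ v_n\ge\exp(k^{1/a})\},\qquad s_k:=\sqrt{v_{n_k}},\qquad t_k:=\sqrt{2a\ln k}.$$

Since $v_n/v_{n-1}\to1$, we have $s_k^2\sim\exp(k^{1/a})$. Therefore

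$$s_kt_k\sim aL_{n_k},\qquad e^{-t_k^2/2}=k^{-a},\qquad t_k^3M_{n_k}/s_k\to0. \tag{6.2}$$

The ratios $s_{k-1}/s_k$ and $L_{n_{k-1}}/L_{n_k}$ tend to $1$ if $a>1$, and to $0$ if $a<1$.

*Upper bound.* Let $\sigma\le1$ and $a>1$. Doob's inequality for the positive submartingale $(e^{t_kS_n/s_k})_n$, followed by (6.1) and (6.2), gives

$$P\Big(\max_{n\le n_k}S_n\ge s_kt_k\Big)\le e^{-t_k^2}\,Ee^{t_kS_{n_k}/s_k}\le k^{-a+o(1)}.$$

These bounds are summable. By the first Borel–Cantelli lemma, almost surely, for all large $k$ and all $n_{k-1}<n\le n_k$,

$$S_n/L_n\le s_kt_k/L_{n_{k-1}}.$$

The right side tends to $a$. Now let $a\downarrow1$ along a sequence.

*Lower bound.* Let $\sigma=1$ and $a<1$. The increments $\Delta_k:=S_{n_k}-S_{n_{k-1}}$ are independent, and $\operatorname{Var}\Delta_k\sim s_k^2$. For large $k$, put $T_k:=\Delta_k/\sqrt{\operatorname{Var}\Delta_k}$ and write $t=t_k$. By (6.1) and (6.2),

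$$G_k(\lambda):=Ee^{\lambda T_k}=(1+o(1))\,e^{\lambda^2/2}\qquad\text{for }\lambda\in\{t-1,\,t,\,t+1\}.$$

Take expectations in (1.1) with $u=T_k-t$:

$$
\begin{aligned}
P(|T_k-t|<2)&\ge e^{-t^2-2t}\Big(2G_k(t)-\tfrac12e^{-t}G_k(t+1)-\tfrac12e^{t}G_k(t-1)\Big)\\
&=\big(2-\sqrt e+o(1)\big)\,e^{-t^2/2-2t}.
\end{aligned}
$$

Since $\sqrt e<2$, the last expression is $k^{-a+o(1)}$, whose sum diverges. By the second Borel–Cantelli lemma, almost surely $T_k>t_k-2$ infinitely often. Hence $\limsup_k\Delta_k/L_{n_k}\ge a$.

The upper bound, applied to $(\pm Z_i)$, shows that $S_{n_{k-1}}=O(L_{n_{k-1}})=o(L_{n_k})$ a.s. So $\limsup_kS_{n_k}/L_{n_k}\ge a$ a.s. Letting $a\uparrow1$ along a sequence completes the proof. ∎
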